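# Group Solvability under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini and Montagna proved that a class of structures is solvable by a group of learning agents exactly when each structure satisfies a sentence of the context. We show that the same hypothesis yields groups that withstand an adversary who forges a constant fraction of all messages forever. Any two members coordinate at noise level $1/2-\varepsilon$, every structure can be taught at level $1/4-\varepsilon$, and both constants are optimal. Between $1/4$ and $1/2$ lies an infinite hierarchy: teaching at level $\rho$ is possible iff any $\lfloor 1/(1-2\rho)\rfloor$ structures satisfy a common sentence of the context. This last equivalence holds for all countable classes and all elementary classes, but not for arbitrary ones. We also settle the case of asymptotically bounded noise, and give computable versions.

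**Contents.** 1 Introduction. 2 Paradigms with Noise. 3 $\mathbf{Gr}^\pi_{\rho,\tau}$-solvability. 4 $\mathbf{AGr}^\pi_{\rho,\tau}$-solvability. 5 Computable Solvability. 6 Final Notes.

## 1 Introduction

In the paradigm $\mathbf{Gr}^\pi$ of [AM01], a group faces a class $\mathbf A$ of structures and a set $\pi$ of sentences, and has two duties. The first is *coordination*: any two members must converge to one sentence of $\pi$ while describing models of it. The second we call *teaching*: each member must be able to obtain each structure of $\mathbf A$ from a suitable partner. The main theorem of that paper says that such a group exists iff every structure of $\mathbf A$ satisfies some sentence of $\pi$ [AM01, Thms. (60), (69)].

The groups built there need a perfect channel. The leader announces a sentence once, so a single forged message can make two members disagree forever. We strengthen the theorem by letting an adversary forge messages throughout the play. Coordination must survive when a fraction $\tau$ of the messages is forged, and teaching when a fraction $\rho\le\tau$ is forged. The noise is *bounded* if the fractions constrain every initial segment of the play, up to a fixed sublinear allowance. It is *asymptotic* if they constrain only the limit.

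Say that a problem is *$k$-covered* if any $k$ structures of $\mathbf A$ satisfy a common sentence of $\pi$, and *trivial* if all of them do. For $\rho<1/2$ put

(1) $\quad k(\rho)=\lfloor 1/(1-2\rho)\rfloor .$

The theorem of [AM01] is the first line of the following table. The other lines are proved here.

| Noise | Parameters | Solvable problems |
|---|---|---|
| none | | the 1-covered ones |
| bounded | $\rho<1/4$ and $\tau<1/2$ | the 1-covered ones |
| bounded | $1/4\le\rho\le\tau<1/2$ | the $k(\rho)$-covered ones, among analytic problems |
| bounded | $\tau\ge 1/2$ | the trivial ones |
| asymptotic | $\rho+\tau<1/2$ and $\tau<1/3$ | the 1-covered ones |
| asymptotic | all other values | the trivial ones |

Analytic problems, defined below, include those in which $\pi$ is finite or $\mathbf A$ is countable or elementary. The paradigms are set up in Section 2. Bounded noise is treated in Section 3, asymptotic noise in Section 4, and computable agents in Section 5. Section 6 discusses earlier work and the sources of the ideas used.

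### 1.1 A Note on Notation

$N$ is the set of natural numbers. For a sequence $\eta$, we let $\eta_i$ be its entry at position $i\ge0$, $\eta|_n$ its initial segment of length $n$, and $|\eta|$ its length. We write $\sigma\sqsubseteq\eta$ when $\eta$ extends $\sigma$. A **tail** of an infinite sequence results from deleting a nonempty finite initial segment. Countable alphabets are discrete and sequence spaces carry the product topology. The power set of $N$ is identified with $2^N$. Throughout, $0\le\rho\le\tau\le1$.

## 2 Paradigms with Noise

### 2.1 A First-Order Framework

Fix a countable vocabulary $\mathcal L$, with equality $\doteq$ and variables $\mathsf v_0,\mathsf v_1,\dots$. Let $\mathcal L_{basic}$ be the set of literals and $SEQ$ the set of finite sequences of literals. Let $\theta_0,\theta_1,\dots$ list the set $\mathcal L_{sen}$ of sentences without repetition.

All structures are countable. An **environment for** $\mathcal S$ is an infinite sequence whose range is the set of literals true in $\mathcal S$ under some fixed assignment of the variables onto the domain. A **problem** is a pair $(\mathbf A,\pi)$, where $\mathbf A$ is a nonempty class of structures, of any size, and $\pi\subseteq\mathcal L_{sen}$ is the **context**.

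### 2.2 Components

#### 2.2.1 Agents.

An **agent** is a total function $\Psi:SEQ\to\mathcal L_{basic}\times\mathcal L_{sen}$. The two coordinates of $\Psi(\sigma)$ are its **action** and its **guess** in round $|\sigma|$, after it has heard $\sigma$. Guesses are private. Agents in [AM01] also carry a background world. Here this is always $\mathbf A$, and we suppress it.

For an infinite sequence $x$ of literals, $\Psi[x]$ is the sequence whose $n$th entry is the action on $x|_n$. If the guesses on $x|_n$ are eventually constant, their final value is $\Psi^\infty(x)$. We say that $\Psi$ **enumerates** $\mathcal S$ on $x$ if some tail of $\Psi[x]$ is an environment for $\mathcal S$.

#### 2.2.2 Dynamics.

Fix an **allowance**, that is, a function $g:N\to[1,\infty)$ with $g(n)/n\to0$. The characterizations below hold for every choice of $g$.

(2) DEFINITION: A **play** is a quadruple $(\Psi,x;\Phi,y)$, where $\Psi,\Phi$ are agents and $x,y$ are infinite sequences of literals. We say that $\Psi$ hears $x$ and $\Phi$ hears $y$. The number of **forged** messages in the first $n$ rounds is
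$$E(n)=|\{i<n: x_i\ne\Phi[y]_i\}|+|\{i<n: y_i\ne\Psi[x]_i\}|.$$
The play is **clean** if $E(n)=0$ for all $n$, and **$\rho$-bounded** if $E(n)\le2\rho n+g(n)$ for all $n$. Its **rate** is $\limsup_n E(n)/(2n)$.

Two agents have exactly one clean play, which is their interaction sequence in the sense of [AM01].

#### 2.2.3 Success.

(3) DEFINITION: A play $(\Psi,x;\Phi,y)$ is **coordinated** for $(\mathbf A,\pi)$ if there is $\theta\in\pi$ such that $\Psi^\infty(x)=\Phi^\infty(y)=\theta$ and each of the two agents enumerates a model of $\theta$ that belongs to $\mathbf A$.

(4) DEFINITION: Let $P\subseteq Q$ be classes of plays. A nonempty set $\Sigma$ of agents **solves** $(\mathbf A,\pi)$ under $(P,Q)$ if:

- (a) every play in $Q$ between members of $\Sigma$, equal or distinct, is coordinated;
- (b) for all $\Phi\in\Sigma$ and $\mathcal A\in\mathbf A$, some $\Psi\in\Sigma$ enumerates $\mathcal A$ on $x$ whenever $(\Psi,x;\Phi,y)\in P$.

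Such a $\Psi$ is a **teacher of $\mathcal A$ for $\Phi$**. We write $\mathbf A\in\mathbf{Gr}^\pi$, $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$ or $\mathbf A\in\mathbf{AGr}^\pi_{\rho,\tau}$ if some $\Sigma$ solves the problem when, respectively:

- $P$ and $Q$ both consist of the clean plays;
- $P$ consists of the $\rho$-bounded plays and $Q$ of the $\tau$-bounded plays;
- $P$ consists of the plays of rate at most $\rho$ and $Q$ of those of rate at most $\tau$.

The first paradigm is that of [AM01, Def. (53)]. Shrinking $P$ and $Q$ preserves solutions. Thus lowering the parameters preserves solutions, and
$$\mathbf{AGr}^\pi_{\rho,\tau}\subseteq\mathbf{Gr}^\pi_{\rho,\tau}\subseteq\mathbf{Gr}^\pi .$$

(5) LEMMA: Suppose that $\Sigma$ solves $(\mathbf A,\pi)$ under $(P,Q)$, that $\Psi$ is a teacher of $\mathcal A$ for $\Phi$, and that $(\Psi,x;\Phi,y)\in P$. Then $\Phi^\infty(y)$ exists, belongs to $\pi$, and is true in $\mathcal A$.

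*Proof:* The play is coordinated, say on $\theta$. So $\Psi[x]$ has a tail that is an environment for $\mathcal A$, via an assignment $h$, and a tail that is an environment for a model of $\theta$, via $h'$. The two ranges are nested, and each contains exactly one of $\varphi,\neg\varphi$ for every atomic $\varphi$. Hence they coincide, and $h(\mathsf v_i)\mapsto h'(\mathsf v_i)$ is an isomorphism. ■

### 2.3 Covered Problems

For $\mathcal A\in\mathbf A$ put $tp(\mathcal A)=\{i:\theta_i\in\pi\text{ and }\mathcal A\models\theta_i\}$. Let $I$ be the union of these sets.

(6) DEFINITION: Let $k\ge1$. The problem $(\mathbf A,\pi)$ is

- (a) **$k$-covered** if any $k$ of the sets $tp(\mathcal A)$, repetitions allowed, have a common element;
- (b) **trivial** if all the sets $tp(\mathcal A)$ have a common element;
- (c) **analytic** if $\{tp(\mathcal A):\mathcal A\in\mathbf A\}$ is a continuous image of $N^N$.

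(7) *Example:* Every nonempty Borel subset of $2^N$ is a continuous image of $N^N$ [Kec95, §§13–14]. So a problem is analytic whenever there are only countably many sets $tp(\mathcal A)$. This is the case if $\pi$ is finite, if $\mathbf A$ is countable, or if each structure satisfies exactly one sentence of $\pi$. The problem is also analytic if $\mathbf A$ is the class of countable models of a theory. Indeed, by the compactness and Löwenheim–Skolem theorems, the sets $tp(\mathcal A)$ then form a closed set.

### 2.4 Two Tools

Our agents spend almost all rounds on signals. Round $n$ is a **data round** if $n$ is a perfect square, and a **signal round** otherwise. The number of signal rounds below $n$ is $s(n)=n-\lceil\sqrt n\,\rceil$.

Fix a standard injective coding $a\mapsto\ulcorner a\urcorner$ of finite objects by numbers, and let $\mathrm{sig}(a)$ be the literal $\mathsf v_{\ulcorner a\urcorner}\doteq\mathsf v_{\ulcorner a\urcorner}$. This literal occurs in every environment. Fix a computable $d:N\to N$ that takes each value infinitely often. Given a problem, choose an environment $e^{\mathcal A}$ for each $\mathcal A\in\mathbf A$, and a model $\mathcal M_c\in\mathbf A$ of $\theta_c$ for each $c\in I$.

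(8) DEFINITION: An agent is **standard with home** $\mathcal A\in\mathbf A$ if:

- (a) each of its guesses is $\theta_c$ for some $c\in I$;
- (b) in signal rounds its action has the form $\mathrm{sig}(a)$;
- (c) if its guess in round $j^2$ is $\theta_c$, then its action in that round is $e^{\mathcal B}_{d(j)}$, where $\mathcal B=\mathcal A$ if $\mathcal A\models\theta_c$, and $\mathcal B=\mathcal M_c$ otherwise.

A standard agent is thus specified by its home, its guesses and its signals.

(9) LEMMA: Let $\Psi$ be standard with home $\mathcal A$, and let $\Psi^\infty(x)=\theta_c$. Then on $x$ it enumerates a model of $\theta_c$ in $\mathbf A$. If $\mathcal A\models\theta_c$, it enumerates $\mathcal A$.

*Proof:* From some round on, the structure $\mathcal B$ of (8)(c) is constant. All later actions lie in the range of $e^{\mathcal B}$. By the choice of $d$, every member of that range is played infinitely often. ■

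In particular, a trivial problem is solvable under every $(P,Q)$. Take one standard agent for each home, and let all of them always guess the same sentence of $\pi$ true throughout $\mathbf A$.

The second tool is the locking argument of [BB75].

(10) LEMMA: Let $f:SEQ\to\mathcal L_{sen}$ be such that $f(w|_n)$ is eventually constant for every infinite sequence $w$ of literals. Then there is $\sigma$ such that $f(\eta)=f(\sigma)$ for all finite $\eta\sqsupseteq\sigma$.

*Proof:* Otherwise there is an infinite chain of finite sequences along which $f$ changes value at every step. Its union contradicts the hypothesis. ■

## 3 $\mathbf{Gr}^\pi_{\rho,\tau}$-solvability

Here is the main result.

(11) THEOREM: Let a problem $(\mathbf A,\pi)$ be given.

- (a) If $\tau<1/2$ and $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$, then the problem is $k(\rho)$-covered.
- (b) Suppose that $\tau<1/2$ and the problem is $k(\rho)$-covered. If $\rho<1/4$, or if the problem is analytic, then $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$.
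- (c) If $\tau\ge1/2$, then $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$ iff the problem is trivial.

The three parts are proved in the next three subsections.

### 3.1 Covering Is Necessary

The adversary can make one agent listen to $k(\rho)$ teachers in turn.

(12) LEMMA: Let $\rho<1/2$ and $k=k(\rho)$. For any agents $\Phi,\Psi_0,\dots,\Psi_{k-1}$ there are $x,y$ such that all the plays $(\Psi_j,x;\Phi,y)$ are $\rho$-bounded.

*Proof:* Define by recursion $x_n=\Phi[y]_n$ and $y_n=\Psi_{n\bmod k}[x]_n$. In the $j$th play nothing in $x$ is forged, and $y_n$ is not forged when $n\equiv j\pmod k$. Since $1/k\ge1-2\rho$,
$$E(n)\le n-\lfloor n/k\rfloor\le(1-1/k)n+1\le2\rho n+g(n).\qquad■$$

*Proof of Theorem (11)(a):* Take a member $\Phi$ of a solving set, and structures $\mathcal A_0,\dots,\mathcal A_{k-1}\in\mathbf A$ with $k=k(\rho)$. Apply Lemma (12) to teachers of these structures for $\Phi$. By Lemma (5), $\Phi^\infty(y)$ belongs to $\pi$ and is true in every $\mathcal A_j$. ■

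### 3.2 Covering Is Sufficient

We prove a slightly more general statement.

(13) PROPOSITION: Let $\tau<1/2$. Suppose that $T:N^N\to2^N$ is continuous, that its values are subsets of $I$, and that:

- (a) for each $\mathcal A\in\mathbf A$ there is $w$ with $T(w)\subseteq tp(\mathcal A)$;
- (b) any $k(\rho)$ values of $T$, repetitions allowed, have a common element.

Then $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$.

Informally, the difficulty is this. Once $\tau\ge1/4$, an agent may never find out who its partner is. It has a short list of candidates, each candidate has a list of its own, and so on. All of them must converge to the same sentence.

We let agents signal everything they have heard. Distinct candidates then send distinct signals and compete for the rounds of their listener. A count shows that the whole web of candidates is finite, and that it contains at most $k(\rho)$ agents who may be teaching. We then show that every agent in the web can find, in the limit, the least sentence acceptable to all of those teachers.

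Formally, a **view** is a triple $u=(r,w,x)$, where $r\in N$ is the **rank**, $w\in N^N$, and $x$ is an infinite sequence of literals. Put $u|_n=(r,w|_n,x|_n)$ and $T(u)=T(w)$. The views form a metrizable space, in which the sets $\{v:v|_n=u|_n\}$ are a neighbourhood base at $u$.

For views $u=(r,w,x)$ and $v$, let $a_n(u,v)$ be the number of signal rounds $i<n$ with $x_i=\mathrm{sig}(v|_i)$. For $\lambda\in\{\rho,\tau\}$, write $u\sim_\lambda v$ if

(14) $\quad a_n(u,v)+a_n(v,u)\ge 2s(n)-2\lambda n-g(n)\quad$ for all $n$.

The $n$th inequality depends only on $u|_n$ and $v|_n$. So $\sim_\lambda$ is a closed, symmetric relation. Also, $u\sim_\rho v$ implies $u\sim_\tau v$.

Let $G$ be the graph on all views in which distinct $u,v$ are joined iff $u\sim_\tau v$. Call such an edge **strong** if $u\sim_\rho v$. Put $m=k(\tau)$.

(15) LEMMA: Every connected component of $G$ has at most $m$ edges, and at most $k(\rho)$ strong edges.

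*Proof:* Let $H$ be a finite connected subgraph with $p$ edges, of which $q$ are strong. It has at most $p+1$ vertices. Choose $\ell$ so that the restrictions $v|_\ell$ of its vertices are distinct. In a round $i\ge\ell$, a given literal equals $\mathrm{sig}(v|_i)$ for at most one vertex $v$ of $H$. So for every vertex $u$ of $H$,
$$\sum_{v\in H}a_n(u,v)\le n+(p+1)\ell .$$
Add the inequalities (14) over the edges of $H$, taking $\lambda=\rho$ for strong edges and $\lambda=\tau$ for the others. The left sides total at most $(p+1)(n+(p+1)\ell)$. Dividing by $n$ and letting $n\to\infty$ gives
$$q(2-2\rho)+(p-q)(2-2\tau)\le p+1,$$
that is,
$$q(1-2\rho)+(p-q)(1-2\tau)\le1 .$$
As $1-2\rho\ge1-2\tau>0$, we get $p\le m$ and $q\le k(\rho)$.

A component with more than $m$ edges would contain a connected subgraph with exactly $m+1$ edges. So every component is finite, and may itself be taken as $H$. ■

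(16) LEMMA:

- (a) For each $\ell$ there is $n(\ell)$ such that, whenever $u\sim_\tau v$, the restriction $v|_\ell$ belongs to a finite list that can be read off from $u|_{n(\ell)}$.
- (b) If $u^j\to u$ and $u^j\sim_\tau v^j$ for all $j$, then $(v^j)$ has a convergent subsequence.

*Proof:* (a) Since $a_n(v,u)\le s(n)$, inequality (14) gives
$$a_n(u,v)\ge s(n)-2\tau n-g(n).$$
The right side tends to infinity because $\tau<1/2$. Let $n(\ell)$ be the least $n$ at which it exceeds $\ell$. If $u=(r,w,x)$, then $x_i=\mathrm{sig}(v|_i)$ for some $i$ with $\ell\le i<n(\ell)$. Decoding the literals at these positions gives the list.

(b) For each $\ell$, almost all $u^j$ agree with $u$ up to $n(\ell)$. By (a), the set $\{v^j|_\ell:j\in N\}$ is finite. A diagonal argument gives a subsequence along which $v^j|_\ell$ is eventually constant for every $\ell$. ■

Call a view $u$ a **leader** if $u\sim_\rho v$ for some view $v$ of smaller rank. Each leader is the end of higher rank of some strong edge. By Lemma (15), a component therefore has at most $k(\rho)$ leaders. Define
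$$S(u)=\{i\in I: i\in T(v)\text{ for every leader $v$ in the component of }u\}.$$
This set depends only on the component of $u$. It is nonempty by (13)(b). [If the component has no leader, it is $I$.]

(17) LEMMA: For each $i\in I$, the set $O_i=\{u:i\in S(u)\}$ is open.

*Proof:* Let $C_0$ be the set of leaders $u$ with $i\notin T(u)$, and let
$$C_{t+1}=C_t\cup\{u: u\sim_\tau v\text{ for some }v\in C_t\}.$$
By Lemma (15), the complement of $O_i$ is $C_m$. We show by induction that each $C_t$ is closed.

Let $u^j\in C_0$ converge to $u$. Choose $v^j$ of smaller rank than $u^j$ with $u^j\sim_\rho v^j$. By Lemma (16) we may assume that $v^j\to v$. Then $u\sim_\rho v$, since the relation is closed. Ranks are eventually constant along convergent sequences, so $v$ has smaller rank than $u$. By continuity, $i\notin T(u)$. Hence $u\in C_0$.

Now suppose that $C_t$ is closed, and let $u^j\in C_{t+1}$ converge to $u$. If infinitely many $u^j$ lie in $C_t$, so does $u$. Otherwise we may assume that $u^j\sim_\tau v^j\in C_t$ and, by Lemma (16), that $v^j\to v$. Then $u\sim_\tau v\in C_t$, so $u\in C_{t+1}$. ■

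*Proof of Proposition (13):* Say that $i\in I$ is **safe at** $u|_n$ if $O_i$ contains every view $v$ with $v|_n=u|_n$. For all $r\in N$, $w\in N^N$ and $\mathcal A\in\mathbf A$ with $T(w)\subseteq tp(\mathcal A)$, define a standard agent $\Psi_{r,w,\mathcal A}$ with home $\mathcal A$. On an input $\sigma$ of length $n$:

- it guesses $\theta_c$, where $c$ is the least number safe at $(r,w|_n,\sigma)$, or $c=\min I$ if there is none;
- if $n$ is a signal round, its action is $\mathrm{sig}(r,w|_n,\sigma)$.

Let $\Sigma$ be the set of these agents.

Suppose that $\Psi_{r,w,\mathcal A}$ hears $x$, and call $u=(r,w,x)$ its view. Every number safe at some $u|_n$ belongs to $S(u)$. By Lemma (17), $\min S(u)$ is safe at $u|_n$ for all large $n$. Hence the guesses converge to $\theta_{\min S(u)}$.

Consider a play between members of $\Sigma$, with views $u$ and $v$. The number
$$2s(n)-a_n(u,v)-a_n(v,u)$$
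counts the messages forged in signal rounds below $n$, so it is at most $E(n)$. Thus $u\sim_\lambda v$ if the play is $\lambda$-bounded.

If the play is $\tau$-bounded, then $u$ and $v$ are equal or adjacent, so $S(u)=S(v)$. The guesses of the two agents have the same limit, and by Lemma (9) the play is coordinated. This is (4)(a).

For (4)(b), let $\Phi\in\Sigma$ have rank $r$, and let $\mathcal A\in\mathbf A$. Choose $w$ by (13)(a) and put $\Psi=\Psi_{r+1,w,\mathcal A}$. In any $\rho$-bounded play with $\Phi$, the view $u$ of $\Psi$ is a leader. Therefore $\min S(u)\in T(w)\subseteq tp(\mathcal A)$. By Lemma (9), $\Psi$ enumerates $\mathcal A$. ■

*Proof of Theorem (11)(b):* If $\rho<1/4$, then $k(\rho)=1$. Choose $f$ from $N$ onto $I$ and put $T(w)=\{f(w_0)\}$. If instead the problem is analytic, let $T$ map $N^N$ continuously onto $\{tp(\mathcal A):\mathcal A\in\mathbf A\}$. In both cases the hypotheses of Proposition (13) hold. ■

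### 3.3 The Bound One Half

Trivial problems are always solvable, so the next proposition completes the proof of Theorem (11). Its proof uses teaching only in clean plays.

(18) PROPOSITION: If $\tau\ge1/2$ and $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$, then $(\mathbf A,\pi)$ is trivial.

*Proof:* Let $\Sigma$ be a solving set and fix $\Phi\in\Sigma$. A play in which at most one message is forged per round is $\tau$-bounded. This applies to $(\Phi,y;\Phi,\Phi[y])$ for every $y$. So $\Phi^\infty(y)$ always exists and lies in $\pi$. By Lemma (10) there are $\sigma$ and $\theta\in\pi$ such that $\Phi^\infty(y)=\theta$ for all $y\sqsupseteq\sigma$. We show that $\theta$ is true throughout $\mathbf A$.

Let $H_n$ be the following graph, loops allowed. Its vertices are the pairs $(\Psi,\eta)$ with $\Psi\in\Sigma$ and $\eta\in SEQ$ of length $n$. Vertices $(\Psi,\eta)$ and $(\Psi',\eta')$ are adjacent if, for each $i<n$, either $\eta_i$ is the action of $\Psi'$ on $\eta'|_i$ or $\eta'_i$ is the action of $\Psi$ on $\eta|_i$. Every vertex has a neighbour, since $\eta'$ may be chosen to satisfy the second alternative throughout.

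We claim that $H_n$ is connected. In $H_0$ all vertices are adjacent. Suppose that $(\Psi,\eta)$ and $(\Psi',\eta')$ are adjacent in $H_n$, and let $\alpha,\alpha'$ be the actions of $\Psi$ on $\eta$ and of $\Psi'$ on $\eta'$. For every literal $\gamma$, the graph $H_{n+1}$ joins

- $(\Psi,\eta\alpha')$ to $(\Psi',\eta'\gamma)$, and
- $(\Psi',\eta'\alpha)$ to $(\Psi,\eta\gamma)$.

So all one-step extensions of the two vertices lie in a single component of $H_{n+1}$. The claim follows by induction.

Now let $\mathcal A\in\mathbf A$, and let $y^0$ be what $\Phi$ hears in its clean play with a teacher of $\mathcal A$. By Lemma (5), $\mathcal A\models\Phi^\infty(y^0)$. Put $n=|\sigma|$ and take a walk
$$(\Phi_0,\eta^0),\dots,(\Phi_t,\eta^t)$$
in $H_n$ from $(\Phi,y^0|_n)$ to $(\Phi,\sigma)$. For $j=1,\dots,t$, let $y^j$ begin with $\eta^j$ and agree with $\Phi_{j-1}[y^{j-1}]$ at all positions $i\ge n$.

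Each play $(\Phi_{j-1},y^{j-1};\Phi_j,y^j)$ has at most one forged message per round, and so is coordinated. Hence all the limits $\Phi_j^\infty(y^j)$ are equal. Since $y^t\sqsupseteq\sigma$, we obtain $\Phi^\infty(y^0)=\theta$. Thus $\mathcal A\models\theta$. ■

### 3.4 Comparison with $\mathbf{Gr}^\pi$

Each of the values $\rho=1/4,\,1/3,\,3/8,\,2/5,\dots$ is a threshold for some finite problem.

(19) *Example:* Let $\mathcal L=\emptyset$ and $k\ge1$. Let $\mathbf A$ consist of sets of sizes $1,\dots,k+1$. Let $\pi$ consist of the sentences "the size is not $j$", for $1\le j\le k+1$. This problem is $k$-covered but not $(k+1)$-covered. By Theorem (11), $\mathbf A\in\mathbf{Gr}^\pi_{\rho,\tau}$ iff $\tau<1/2$ and $\rho<k/(2k+2)$.

(20) COROLLARY: The equality $\mathbf{Gr}^\pi_{\rho,\tau}=\mathbf{Gr}^\pi$ holds for all vocabularies and contexts iff $\rho<1/4$ and $\tau<1/2$.

*Proof:* By Lemma (5), a $\mathbf{Gr}^\pi$-solvable problem is 1-covered. So Theorem (11)(b) gives the equality in the stated range. Outside that range, use Example (19) with $k=1$. ■

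For $\rho\ge1/4$, analyticity cannot simply be omitted from Theorem (11)(b).

(21) PROPOSITION: Some problem is $k$-covered for every $k$, yet is not $\mathbf{Gr}^\pi_{\rho,\tau}$-solvable for any $\rho\ge1/4$.

*Proof:* It suffices to treat $\rho=\tau=1/4$. Let $\mathcal L$ consist of unary predicates $R_0,R_1,\dots$, let $\delta_i$ say that $R_i$ is nonempty, and put $\pi=\{\delta_i:i\in N\}$. For $Y\subseteq N$, let $\mathcal A_Y$ be a one-element structure satisfying $\delta_i$ exactly for $i\in Y$. For an ultrafilter $U$ on $N$, put $\mathbf A_U=\{\mathcal A_Y:Y\in U\}$. The problem $(\mathbf A_U,\pi)$ is $k$-covered for all $k$.

For any agent $\Phi$, let $W_\Phi$ be the family of those $Y\subseteq N$ for which some agent $\Psi$ has the following property: in every $1/4$-bounded play $(\Psi,x;\Phi,y)$, the limit $\Phi^\infty(y)$ exists and equals $\delta_i$ for some $i\in Y$. By Lemma (12), any two members of $W_\Phi$ intersect.

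Suppose that $\Phi$ belongs to a set solving $(\mathbf A_U,\pi)$. Then $U\subseteq W_\Phi$ by Lemma (5). A set outside $U$ has its complement in $U$, so it cannot belong to $W_\Phi$. Hence $U=W_\Phi$.

There are $2^{\aleph_0}$ agents, so at most $2^{\aleph_0}$ of the problems $(\mathbf A_U,\pi)$ are solvable. But by Pospíšil's theorem there are $2^{2^{\aleph_0}}$ ultrafilters on $N$ [Jec03, Thm. 7.6]. ■

## 4 $\mathbf{AGr}^\pi_{\rho,\tau}$-solvability

Under asymptotic noise any finite part of a play may be entirely forged, so no candidate partner can ever be ruled out. The hierarchy then disappears, and a new threshold appears at $\tau=1/3$. No hypothesis on the problem is needed.

(22) THEOREM: Let a problem $(\mathbf A,\pi)$ be given.

- (a) If $\rho+\tau<1/2$ and $\tau<1/3$, then $\mathbf A\in\mathbf{AGr}^\pi_{\rho,\tau}$ iff the problem is 1-covered.
- (b) Otherwise, $\mathbf A\in\mathbf{AGr}^\pi_{\rho,\tau}$ iff the problem is trivial.

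The idea for (a) is that in every late round at least one of the two agents has heard the other well. An agent that has heard well adopts the value stored by its partner. An agent that has not keeps its own.

*Proof of (a):* Necessity follows from Lemma (5). For sufficiency, note that the hypotheses and $\rho\le\tau$ give $\rho<1/4$. So there is a rational $t$ with
$$\max(1/2,\,2\tau)<t<\min(1-2\rho,\,1-\tau).$$
For all $r\in N$, $\mathcal A\in\mathbf A$ and $i\in tp(\mathcal A)$, define a standard agent with home $\mathcal A$ and **label** $(r,i)$. It keeps a register $b\in I$, initially $i$. In round $n$ it is **sure** if some literal $\mathrm{sig}(r',i',b')$, with $r'\in N$ and $i',b'\in I$, occurs more than $tn$ times among the $n$ literals it has heard. There is at most one such literal, as $t>1/2$.

- If sure, the agent guesses $\theta_{b'}$. It sets $b$ to the second coordinate of the lexicographic maximum of $(r,i)$ and $(r',i')$.
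- If not sure, it leaves $b$ unchanged and guesses $\theta_b$.
- In a signal round it then sends $\mathrm{sig}(r,i,b)$.

Let $\Sigma$ be the set of these agents. Consider a play of rate at most $\tau$ between two of them, and let $c$ be the second coordinate of the maximum of their labels.

Of the first $n$ literals heard by either agent, at most $2\tau n+o(n)$ are not intact signals. Since $2\tau<t$, an agent that is sure in a late round reads the true label of its partner, and writes $c$ in its register. Hence both registers are eventually constant. If an agent is sure infinitely often, its register ends at $c$.

Both signals are therefore eventually constant. By the same count, an agent that is sure in a late round guesses the sentence indexed by the final register of its partner. Moreover, for each $n$, one of the two agents has heard at most $E(n)/2\le\tau n+o(n)$ forged literals. Since $t<1-\tau$, in every late round at least one agent is sure. Two cases arise.

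*Case 1:* Each agent is sure infinitely often. Both registers end at $c$, so all late guesses are $\theta_c$.

*Case 2:* One agent is eventually never sure. Let $b$ be its final register. The other agent is eventually always sure, so both converge to $\theta_b$.

In either case the play is coordinated, by Lemma (9).

If the rate is at most $\rho$, then both agents are eventually always sure, because $t<1-2\rho$. So Case 1 holds. By Lemma (9), an agent with home $\mathcal A$ and label $(r+1,i)$ is a teacher of $\mathcal A$ for every agent whose label begins with $r$. ■

*Proof of (b):* We must show that a solvable problem is trivial. If $\tau>1/2$, lower the parameters to $(0,1/2)$. So assume $\tau\le1/2$, and fix a set $F\subseteq N$ of density $2\tau$. Let $\Phi$ belong to a solving set, and for each $\mathcal A\in\mathbf A$ let $\Psi_{\mathcal A}$ be a teacher of $\mathcal A$ for $\Phi$.

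For an infinite sequence $w$ of literals, define the play $D_{\mathcal A}(w)=(\Psi_{\mathcal A},x;\Phi,y)$ by
$$x_n=\Phi[y]_n,\qquad y_n=\begin{cases}w_n&\text{if }n\in F,\\ \Psi_{\mathcal A}[x]_n&\text{if }n\notin F.\end{cases}$$
Its rate is at most $\tau$, so it is coordinated. Also, $x|_n$ and $y|_n$ depend only on $w|_n$. By Lemma (10) there are $\sigma_{\mathcal A}$ and $\vartheta_{\mathcal A}\in\pi$ such that $\Phi^\infty(y)=\vartheta_{\mathcal A}$ whenever $w\sqsupseteq\sigma_{\mathcal A}$.

Below, each $w$ is defined by recursion together with its play. First continue $\sigma_{\mathcal A}$ by $w_n=\Psi_{\mathcal A}[x]_n$. Then $D_{\mathcal A}(w)$ has rate $0$, so $\mathcal A\models\vartheta_{\mathcal A}$ by Lemma (5). It remains to show that $\mathcal B\models\vartheta_{\mathcal A}$ for every $\mathcal B\in\mathbf A$.

*Case 1:* $\rho+\tau\ge1/2$. Continue $\sigma_{\mathcal A}$ by $w_n=\Psi_{\mathcal B}[x]_n$. With $x,y$ taken from $D_{\mathcal A}(w)$, consider the play $(\Psi_{\mathcal B},x;\Phi,y)$. Nothing in $x$ is forged, and $y_n$ is intact for almost all $n\in F$. So its rate is at most $1/2-\tau\le\rho$. By Lemma (5), $\mathcal B$ satisfies $\Phi^\infty(y)=\vartheta_{\mathcal A}$.

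*Case 2:* $\tau\ge1/3$. Build $D_{\mathcal A}(w)=(\Psi_{\mathcal A},x;\Phi,y)$ and $D_{\mathcal B}(w')=(\Psi_{\mathcal B},x';\Phi,y')$ simultaneously. Continue $\sigma_{\mathcal A}$ by $w_n=\Phi[y']_n$, and continue $\sigma_{\mathcal B}$ by $w'_n=\Phi[y]_n$. In the play $(\Phi,y;\Phi,y')$, both messages are intact in almost all rounds of $F$. Its rate is thus at most $1-2\tau\le\tau$, so it is coordinated. Hence $\vartheta_{\mathcal A}=\vartheta_{\mathcal B}$, which is true in $\mathcal B$. ■

## 5 Computable Solvability

In this section the language is effectively presented, and the list $\theta_0,\theta_1,\dots$ is computable. We also fix a computable list $\beta_0,\beta_1,\dots$ of the literals.

Standard agents consult the models $\mathcal M_c$, which need not be uniformly computable. Below rate $1/4$ they can do without them, because the whole structure can be transmitted.

(23) PROPOSITION: Let $(\mathbf A,\pi)$ be 1-covered. A single set $\Sigma$ witnesses $\mathbf A\in\mathbf{AGr}^\pi_{\tau,\tau}$ for all $\tau<1/4$. In every play of rate below $1/4$ between members of $\Sigma$, both agents enumerate the same structure. If every member of $\mathbf A$ has a computable environment, all members of $\Sigma$ can be taken computable.

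*Proof:* For $r\in N$ and $\mathcal A\in\mathbf A$, form the sequence $z=(r,i,j_0,j_1,\dots)$, where $i=\min tp(\mathcal A)$ and $j_p$ is least with $\beta_{j_p}=e^{\mathcal A}_p$. We define an agent $\Psi_z$, and let $\Sigma$ consist of all these agents.

Let $\sigma\in SEQ$ have length $n$. Say that $\sigma$ **supports** a finite sequence $\eta$ of numbers if more than $n/2$ entries of $\sigma$ have the form $\mathrm{sig}(\eta')$ with $\eta'\sqsupseteq\eta$. Only finitely many sequences are supported. Any two are comparable, since two majorities meet. Let $\eta$ be the longest supported sequence, or the empty sequence if there is none. Put $\zeta=\eta$ if $\eta$ is lexicographically greater than $z|_{|\eta|}$, and $\zeta=z|_n$ otherwise. On $\sigma$, the agent $\Psi_z$

- guesses $\theta_{\zeta_1}$;
- plays $\mathrm{sig}(z|_n)$ if $n$ is a signal round;
- plays $\beta_{\zeta_{2+d(j)}}$ if $n=j^2$.

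When the required entry of $\zeta$ does not exist, it uses $\theta_0$ as its guess or $\mathsf v_0\doteq\mathsf v_0$ as its action. This agent is computable if $e^{\mathcal A}$ is.

Consider a play of $\Psi_z$ and $\Psi_{z'}$ of rate below $1/4$. The rounds $i$ in which $\Psi_z$ hears $\mathrm{sig}(z'|_i)$ have lower density greater than $1/2$. So each prefix of $z'$ is supported in all late rounds, and in late rounds only prefixes of $z'$ are supported. The same holds with $z$ and $z'$ exchanged.

Let $z^*$ be the lexicographic maximum of $z$ and $z'$, formed from $\mathcal A^*$, say. For both agents, $\zeta$ is eventually a prefix of $z^*$, and its length tends to infinity. So both converge to $\theta_{z^*_1}$, which is true in $\mathcal A^*$. Their late actions lie in the range of $e^{\mathcal A^*}$, and each member of that range is played infinitely often. Hence both enumerate $\mathcal A^*$.

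Finally, the agent formed from $z_0+1$ and $\mathcal A$ is a teacher of $\mathcal A$ for $\Psi_z$. ■

Say that a problem is **computably solvable** in a paradigm if some set of computable agents solves it.

(24) THEOREM: Let a problem $(\mathbf A,\pi)$ be given.

- (a) Let $\tau<1/4$. In each of $\mathbf{Gr}^\pi$, $\mathbf{Gr}^\pi_{\rho,\tau}$ and $\mathbf{AGr}^\pi_{\rho,\tau}$, the problem is computably solvable iff it is 1-covered and every member of $\mathbf A$ has a computable environment.
- (b) Let $\pi$ be finite and $\rho\le\tau$ arbitrary. In each of $\mathbf{Gr}^\pi_{\rho,\tau}$ and $\mathbf{AGr}^\pi_{\rho,\tau}$, the problem is computably solvable iff it is solvable and every member of $\mathbf A$ has a computable environment.

For clean plays, part (a) removes both uniformity hypotheses of [AM01, Thm. (92)] and turns that theorem into an equivalence.

*Proof:* The clean play of two computable agents is computable. So a computable teacher of $\mathcal A$ for a computable agent yields a computable environment for $\mathcal A$. Together with Lemma (5), this gives necessity in both parts. Sufficiency in (a) is Proposition (23).

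For sufficiency in (b), choose all $e^{\mathcal A}$ computable. As $I$ is finite, a standard agent consults finitely many environments, through a finite table. It is thus computable as soon as its guesses and signals are. This settles trivial problems, and also the agents of Theorem (22)(a). What remains is $\mathbf{Gr}^\pi_{\rho,\tau}$ with $\tau<1/2$ and a $k(\rho)$-covered problem.

Increase $\rho$ and $\tau$ strictly to rational values, keeping $\rho\le\tau<1/2$ and leaving $k(\rho)$ unchanged. Then replace $g$ by an integer constant so large that neither class of plays shrinks. This is possible because $g(n)=o(n)$. Now each inequality (14) is decidable, and the function $n(\ell)$ of Lemma (16) is computable. Let $T(w)$ depend computably on $w_0$ and range over the finitely many sets $tp(\mathcal A)$.

We claim that "$u\in O_i$" is semidecidable, uniformly, with oracle $u$. Indeed, $u\notin O_i$ iff there are views $u_0=u,u_1,\dots,u_m,v$ such that:

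- for each $j<m$, either $u_{j+1}=u_j$ or $u_{j+1}\sim_\tau u_j$;
- $u_m\sim_\rho v$, the rank of $v$ is below that of $u_m$, and $i\notin T(u_m)$.

Any failure of these conditions is detected on finite restrictions of the views. By iterating Lemma (16)(a), we compute from $u$ and $\ell$ a finite list containing the restriction to length $\ell$ of every such tuple. The tuples are therefore the infinite branches of a tree whose levels are finite and can be listed from $u$. By König's lemma, $u\in O_i$ iff some level is empty. This proves the claim.

In the proof of Proposition (13), now call $i$ safe at $u|_n$ if this search halts within $n$ steps and consults only $u|_n$. As before, safe numbers belong to $S(u)$, and each member of $S(u)$ is eventually safe. The proof goes through unchanged, and its agents are computable. ■

## 6 Final Notes

The framework, the noiseless paradigm and its characterization are due to Agostini and Montagna [AM01]. So are two devices used throughout: coding messages by literals $\mathsf v_n\doteq\mathsf v_n$, and choosing a leader by comparing indices. The need for computable environments in Theorem (24) is their observation in the proof of [AM01, Thm. (80)]. We know of no earlier treatment of group solvability under noise. Identification in the limit from corrupted annotations, with a single learner and no feedback, is studied in [CKP26].

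The closest quantitative results belong to interactive coding, which simulates a finite conversation over a noisy channel. Braverman and Rao [BR14] showed that $1/4$ is the threshold for unique decoding, with large alphabets and a fixed order of speaking. Lemma (12) is the $k$-fold form of the splicing attack behind their impossibility bound. Ghaffari, Haeupler and Sudan [GHS14], and Braverman and Efremenko [BE17], showed that list decoding is possible at every rate below $1/2$. Repeating one's whole history in each message, and bounding a list by counting messages, are ideas found in [GHS14].

List decoding leaves each party with a list of its own, whereas coordination requires a single common answer. The additional steps here are the bound on a whole component of candidates in Lemma (15), and the openness established in Lemma (17). Together they give the exact covering number (1).

Agreement in the limit is known in distributed computing as stabilizing consensus [AFJ06]. Schmid, Felber and Rincon Galeana [SFR24] characterize its solvability topologically for benign faults. As they recall, two processes can achieve it when at most one message per round is *lost*. The proof of Proposition (18) shows that one *forged* message per round defeats every nontrivial problem of the present paradigm. The connectivity induction in that proof follows the method of Santoro and Widmayer [SW89]. Joining several copies of the agents in one run, there and in Theorem (22)(b), is a technique of Fischer, Lynch and Merritt [FLM86]. Reading a connected component as a state of common knowledge is standard; see [FHMV95].

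Two cases are not settled here. For non-analytic problems with $1/4\le\rho\le\tau<1/2$, we have a necessary condition and a sufficient one, but no characterization of $\mathbf{Gr}^\pi_{\rho,\tau}$. For infinite contexts with $\tau\ge1/4$, we have not characterized computable solvability.

## References

[AFJ06] D. Angluin, M. J. Fischer, and H. Jiang. Stabilizing consensus in mobile networks. In *Distributed Computing in Sensor Systems*, LNCS 4026, pages 37–50. Springer, 2006.

[AM01] A. Agostini and F. Montagna. *Group Solvability.* Manuscript, October 26, 2001.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BE17] M. Braverman and K. Efremenko. List and unique coding for interactive communication in the presence of adversarial noise. *SIAM Journal on Computing*, 46(1):388–428, 2017.

[BR14] M. Braverman and A. Rao. Toward coding for maximum errors in interactive communication. *IEEE Transactions on Information Theory*, 60(11):7248–7255, 2014.

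[CKP26] M. Charikar, J. Kleinberg, and C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443, 2026.

[FHMV95] R. Fagin, J. Y. Halpern, Y. Moses, and M. Y. Vardi. *Reasoning About Knowledge.* MIT Press, 1995.

[FLM86] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1:26–39, 1986.

[GHS14] M. Ghaffari, B. Haeupler, and M. Sudan. Optimal error rates for interactive coding I: Adaptivity and other settings. In *Proceedings of STOC*, 2014. arXiv:1312.1764.

[Jec03] T. Jech. *Set Theory*, third millennium edition. Springer, 2003.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[SFR24] U. Schmid, S. Felber, and H. Rincon Galeana. A topological characterization of stabilizing consensus. arXiv:2411.07106, 2024.

[SW89] N. Santoro and P. Widmayer. Time is not a healer. In *Proceedings of STACS*, LNCS 349, pages 304–313. Springer, 1989.
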